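\documentclass[reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptionA}{A\hspace{-3pt}}
\newtheorem{assumption}{H\hspace{-3pt}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\Cc}{\mathrm{C}_{\mathrm c}^\infty}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\vol}{\operatorname{vol}}
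\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hypocoercivity of Piecewise Deterministic Samplers\\ without Upper Bounds on the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove explicit $\rL^2$ convergence rates for the piecewise deterministic samplers studied by Andrieu, Durmus, N\"usken and Roussel, with upper bounds on the second derivatives of the potential replaced by the mean event rate at equilibrium. For the Zig-Zag process with velocities $\pm1$ and a log-concave target, the rate is at least of order $\rho/\Lambda$, where $\rho$ is the log-Sobolev constant and $\Lambda=\max_k\int|\partial_kU|\dd\pi$. For $m$-strongly convex, $L$-smooth potentials this is at least the best known rate $m/\sqrt L$, and it can be larger by an arbitrary factor. The bound is attained, and it becomes false if $\rho$ is replaced by the Poincar\'e constant. That replacement is valid for bounded observables, up to logarithms, which determines the warm-start mixing time for every log-concave target when the refreshment rate is $\Lambda$. Semiconvex potentials, Gaussian velocities and general splittings of the force are also treated. The main tool is a dimension-free trace inequality, proved by optimal transport.
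\end{abstract}

\section{Introduction}

Let $\pi=e^{-U}$ be a probability density on $\R^d$. A piecewise deterministic Markov process (PDMP) sampler adds to the position $x$ a velocity $v$ with law $\nu$, and leaves $\mu=\pi\otimes\nu$ invariant. Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} gave a common analysis of the samplers with generator
\begin{equation}\label{eq:gen}
\cL f=v\cdot\nabla_xf-F_0\cdot\nabla_vf+\sum_{k=1}^K\lambda_k(\cB_k-\Id)f+\lref(x)\cR_vf .
\end{equation}
The vector fields $F_k$ add up to $\nabla U$, and $F_0=0$ unless $\nu$ is the standard Gaussian law. The bounces are
\[
\cB_kf(x,v)=f\big(x,v-2(v\cdot n_k)n_k\big),\qquad n_k=F_k/|F_k|,
\]
with $n_k=0$ where $F_k=0$. Their rates satisfy $\lambda_k(x,v)-\lambda_k(x,-v)=v\cdot F_k(x)$. The operator $\cR_v$ refreshes the velocity; the usual choice is $\Pi_v-\Id$, where $\Pi_v$ is integration against $\nu$. Three members of this class are well known:
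\begin{itemize}
\item randomized Hamiltonian Monte Carlo (RHMC), with $K=0$;
\item the Bouncy Particle Sampler (BPS), with $K=1$ and $F_1=\nabla U$;
\item the Zig-Zag process \cite{BFR}, with $K=d$ and $F_k=\partial_kU\,\mathbf e_k$.
\end{itemize}

Put $\lambda_k^{\rm e}(x,v)=\lambda_k(x,v)+\lambda_k(x,-v)$. We shall use the dissipation and the formal adjoint
\begin{align}
\cE(f)&=\frac14\sum_{k=1}^K\int\lambda_k^{\rm e}(\cB_kf-f)^2\dd\mu+\int\lref\,(f-\Pi_vf)^2\dd\mu,\label{eq:E}\\
\cL^\dagger f&=-v\cdot\nabla_xf+F_0\cdot\nabla_vf+\frac12\sum_{k=1}^K(\lambda_k^{\rm e}-v\cdot F_k)(\cB_k-\Id)f+\lref\cR_vf.\label{eq:adj}
\end{align}
The semigroup enters our arguments through the following condition.

\begin{assumptionA}\label{A1}
$(P_t)_{t\ge0}$ is a strongly continuous Markov semigroup on $\rL^2(\mu)$ which preserves $\mu$. Its generator $(\cL,\D(\cL))$ satisfies, for all $f\in\D(\cL)$,
\begin{enumerate}
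\item $-\ip{\cL f}{f}\ge\cE(f)$;
\item $\ip{\cL f}{\psi}=\ip{f}{\cL^\dagger\psi}$ for $\psi=g(x)+v\cdot\xi(x)$ with $g\in\Cc(\R^d)$ and $\xi\in\Cc(\R^d,\R^d)$.
\end{enumerate}
\end{assumptionA}

The core assumption of \cite{ADNR} implies A\ref{A1}. Indeed (a) and (b) hold on the core by integration by parts, and they extend to $\D(\cL)$ by Fatou's lemma and by continuity. In Appendix~\ref{app:A1} we verify A\ref{A1} directly when $\cR_v=\Pi_v-\Id$, so our statements on the Zig-Zag process do not assume it.

We look for explicit $\alpha>0$ such that
\begin{equation}\label{eq:decay}
\|P_tf\|\le(9/7)^{1/2}e^{-\alpha t}\|f\|\qquad\text{for all }f\in\rL^2_0(\mu),\ t\ge0 .
\end{equation}
The main theorem of \cite{ADNR} gives a bound of this type under a Poincar\'e inequality, a lower bound on $\nabla^2U$ and an upper bound on $\Delta U$. Lu and Wang \cite{LW} sharpened it for the three samplers above. For convex $U$ with Poincar\'e constant $m$, their rates are $\sqrt m$ for RHMC, $\sqrt{m/d}$ for BPS, and $m/\sqrt L$ for the Zig-Zag process if $\nabla^2U\preceq L\,\mathrm I_d$. The first two rates do not involve $L$. For the Zig-Zag process, upper bounds on second derivatives are still needed in later work \cite{EGHLM,LL}, and Lu and Luo \cite{LL} show that strong convexity alone gives no uniform rate. Some measure of roughness must therefore enter. We show that the mean switching rate is enough.

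\subsection*{Notation and conventions}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\rL^2(\mu)$, and $\rL^2_0$ for centred functions. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $|\cdot|_{\rm op}$ is the operator norm. For a vector field $\xi$ we put $\nabla^\star\xi=-\operatorname{div}\xi+\nabla U\cdot\xi$. The space $\Cc$ is dense in the weighted Sobolev space $\rH^1(\pi)$. The quadratic Wasserstein distance is $W_2$, and $Z$ is a standard Gaussian vector. The letter $C$ denotes a universal constant which may change from line to line. Time is scaled so that $\nu$ has identity covariance.

\section{Main results and organization of the paper}

Let $m$ and $\rho$ be the best constants in the Poincar\'e and log-Sobolev inequalities
\begin{equation}\label{eq:PI}
m\operatorname{Var}_\pi(g)\le\|\nabla g\|^2,\qquad \rho\operatorname{Ent}_\pi(g^2)\le2\|\nabla g\|^2 .
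\end{equation}
Then $0\le\rho\le m$. If $U$ is convex then $m>0$ \cite{Bob}, and if $U$ is strongly convex then $\rho$ is at least its modulus of convexity \cite{BGL}.

\begin{assumption}\label{H1}
$U\in\rC^2(\R^d)$, $\nabla^2U\succeq-c_1\mathrm I_d$ for some $c_1\ge0$, and $m>0$.
\end{assumption}

\begin{assumption}\label{H2}
The $F_k$ are continuous and $\lambda_k=\varphi(v\cdot F_k)$. The function $\varphi\ge0$ is continuous, $\varphi(s)-\varphi(-s)=s$, and $\varphi(s)+\varphi(-s)\le c_\varphi+C_\varphi|s|$ with $c_\varphi\ge0$ and $C_\varphi\ge1$.
\end{assumption}

\begin{assumption}\label{H3}
The law $\nu$ is centred and invariant under the bounces. For some $m_b\ge1$ and all matrices $S$, $\operatorname{Var}_\nu(v\cdot Sv)\le m_b^2|S|^2$.
\end{assumption}

One may take $m_b^2=2$ for the Gaussian law and for the uniform laws on $\{-1,1\}^d$ and $\sqrt d\,\mathbb S^{d-1}$.

\begin{assumption}\label{H4}
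$\cR_v$ is self-adjoint on $\rL^2(\nu)$, has spectral gap $1$, and satisfies $\cR_v1=0$ and $\cR_vv_i=-v_i$. The rate $\lref$ is locally bounded and $\lref\ge\gamma>0$.
\end{assumption}

The splitting of the force enters through the two functions
\[
\Gamma=\Big|\sum_{k=1}^K(c_\varphi+C_\varphi|F_k|)\,n_kn_k^\top\Big|_{\rm op},\qquad w=\lref+\frac{\Gamma^2}{\lref}.
\]
For a seminorm $N$ on $\R^d$ set
\begin{equation}\label{eq:LN}
\Lambda_N=\int N(\nabla U)\dd\pi+\sqrt{c_1}\,\E N(Z).
\end{equation}
When $\rho>0$ we write $\kappa=1+c_1/\rho$. In that case $\Lambda_N$ is always finite, by Theorem~\ref{thm:trace}.

\begin{theorem}\label{thm:main}
Assume A\ref{A1} and H\ref{H1}--H\ref{H4}, and let $w_0,w_2,c_2\ge0$.
\begin{enumerate}
\item If $\rho>0$ and $w\le w_0+N(\nabla U)$ for a seminorm $N$, then \eqref{eq:decay} holds with
\[
\frac1\alpha=Cm_b^2\Big(\frac\kappa\gamma+\frac{w_0+\kappa^2\Lambda_N}{\rho}\Big).
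\]
\item If $\Delta U\le c_2+|\nabla U|^2/2$ and $w\le w_0+w_2|\nabla U|^2$, then \eqref{eq:decay} holds with
\[
\frac1\alpha=Cm_b^2\Big(\frac{1+c_1/m}\gamma+\frac{w_0+w_2(m+c_1+c_2)}{m}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Part (a) is the main assertion. It places no upper bound on any derivative of $U$. For example, let $U$ be convex, $\lref=\gamma+N(\nabla U)$ and $\Gamma\le\lref$. Then $1/\alpha\le Cm_b^2(1/\gamma+\bar\lambda/\rho)$, where $\bar\lambda=\int\lref\dd\pi$.

The hypotheses of (b) follow from those of \cite[Theorem 1]{ADNR}, so (b) contains that theorem on $\R^d$. It also replaces a sum over the $K$ fields by the operator norm $\Gamma$. If $\varphi(s)=s_+$ and the $F_k$ are orthogonal components of $\nabla U$, then $\Gamma\le|\nabla U|$ and the rate does not depend on $K$.

For the Zig-Zag process a constant refreshment rate suffices. In the rest of this section that process has $\lambda_k=(v_k\partial_kU)_+$ and $\lref\cR_v=\gamma(\Pi_v-\Id)$. Put
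\[
\Lambda_k=\int|\partial_kU|\dd\pi,\qquad\Lambda=\max_k\Lambda_k .
\]
With velocities $\pm1$, $\Lambda_k/2$ is the equilibrium rate of bounces in coordinate $k$.

\begin{theorem}\label{thm:ZZ}
Assume H\ref{H1}, $\rho>0$ and $\gamma>0$. The Zig-Zag process satisfies \eqref{eq:decay} with the following rates.
\begin{enumerate}
\item If $\nu$ is uniform on $\{-1,1\}^d$,
\[
\frac1\alpha=C\kappa^2\Big(\frac{\Lambda+\sqrt{c_1}}\rho+\frac\gamma\rho+\frac1\gamma\Big).
\]
\item If $\nu$ is the standard Gaussian law,
\[
\frac1\alpha=C\kappa^2\Big(\frac{\Lambda+\sqrt{c_1}}\rho\log(2d)+\frac{d\gamma}\rho+\frac d\gamma\Big).
\]
\end{enumerate}
\end{theorem}

We shall see that $m\le3\Lambda^2$. For convex $U$, (a) therefore gives $\alpha\ge\rho/(C\Lambda)$ for every $\gamma\in[\rho/(3\Lambda),\Lambda]$. The next two results show the exact role of the log-Sobolev inequality. They concern
\begin{align*}
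\trel&=\inf\{t:\|P_tf\|\le\|f\|/2\text{ for all }f\in\rL_0^2(\mu)\},\\
\tmix(\varepsilon)&=\inf\{t:\|P_tf\|\le\varepsilon\text{ for all }f\in\rL_0^2(\mu)\text{ with }|f|\le1\}.
\end{align*}
By duality, a process started from $h_0\mu$ is within total variation distance $\varepsilon\|h_0\|$ of $\mu$ at time $\tmix(\varepsilon)$.

\begin{theorem}\label{thm:warm}
There is a universal $\varepsilon_0>0$ with the following property. Let $U\in\rC^2(\R^d)$ be convex, let $\nu$ be uniform on $\{-1,1\}^d$ and let $\gamma=\Lambda$. Then for $0<\varepsilon\le\varepsilon_0$ the Zig-Zag process satisfies
\[
\frac{\Lambda}{Cm}\le\tmix(\varepsilon)\le\frac{C\Lambda}m\log\frac d\varepsilon\,\log\frac1\varepsilon .
\]
\end{theorem}

\begin{proposition}\label{prop:example}
For each $R\ge6$ there is a smooth potential on $\R^2$ with
\[
\nabla^2U\succeq R^{-1}\mathrm I_2,\qquad m\ge1/C,\qquad 1/C\le\Lambda\le C,
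\]
for which the Zig-Zag process with velocities $\pm1$ has $\trel\ge R/C$ for every $\gamma\ge0$.
\end{proposition}

Thus the order $\Lambda/\rho$ is attained whatever the refreshment rate, and $\rho$ cannot be replaced by $m$ in Theorem~\ref{thm:ZZ}(a). For isotropic targets, Theorem~\ref{thm:warm} gives bounds in terms of the dimension alone.

\begin{corollary}\label{cor:iso}
In Theorem~\ref{thm:warm}, suppose that $d\ge2$ and that $\pi$ is centred with identity covariance. Then $\Lambda\le Cd$, and the total event rate at equilibrium is at most $Cd^{3/2}$. If the coordinate axes are chosen uniformly at random, then with probability at least $1-1/d$,
\[
\tmix(\varepsilon)\le C\sqrt d\,(\log d)^{3/2}\log\frac d\varepsilon\,\log\frac1\varepsilon .
\]
\end{corollary}

Table~\ref{tab} compares these bounds with that of \cite{LW}. Integration by parts gives $\Lambda_k^2\le\int\partial_k^2U\dd\pi$. Hence $\Lambda\le\sqrt L$ whenever $\nabla^2U\preceq L\,\mathrm I_d$, and the gap can be arbitrarily large. Consider
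\[
U(x)=\frac{|x|^2}2+\sum_{i<d}V(x_{i+1}-x_i)+\text{const},
\]
with $V$ even and convex, so that $\rho\ge1$.
\begin{itemize}
\item For the smoothed total variation penalty $V(t)=(t^2+\epsilon^2)^{1/2}$ we have $\Lambda\le3$, while $L\ge1/\epsilon$.
\item For $V(t)=t^4$ we have $\int(x_{i+1}-x_i)^2\dd\pi\le2$ and so $\Lambda\le7$. Here $L=\infty$, and the rate given by \cite[Theorem 1]{LW} is at most of order $d^{-1/2}$.
\end{itemize}
In both cases Theorem~\ref{thm:ZZ}(a) with $\gamma=1$ gives a universal rate.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
Process & Hypothesis & $1/\alpha$ & Source\\\hline
Zig-Zag, Gaussian & $\nabla^2U\preceq L\,\mathrm I_d$ & $\sqrt L/m$ & \cite{LW}\\
Zig-Zag, $\pm1$ & $\rho>0$ & $\Lambda/\rho$ & Theorem~\ref{thm:ZZ}(a)\\
Zig-Zag, Gaussian & $\rho>0$ & $\Lambda\log(2d)/\rho+d/\sqrt\rho$ & Theorem~\ref{thm:ZZ}(b)\\
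Any, $\lref=\gamma+N(\nabla U)\ge\Gamma$ & $\rho>0$ & $1/\gamma+\bar\lambda/\rho$ & Theorem~\ref{thm:main}(a)
\end{tabular}
\caption{Orders of $1/\alpha$ for convex $U$ and bounded $m_b$. In the first three lines $\gamma$ is optimized.}\label{tab}
\end{table}

We follow the method of Dolbeault, Mouhot and Schmeiser (DMS) \cite{DMS}, with two changes. Earlier proofs bound the bounce terms in $\rL^2(\mu)$, which produces the weight $(\partial_kU)^2$. We bound them against the dissipation caused by the bounces, and the weight becomes $|\partial_kU|$. We then show that this weight is controlled, as a quadratic form, by its own mean.

Section~\ref{sec:DMS} contains the abstract argument and the trace inequality. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof} and the other results in Section~\ref{sec:ZZ}. Section~\ref{sec:disc} discusses related work. Two technical lemmas are placed in the appendices.

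\section{The DMS framework and a trace inequality}\label{sec:DMS}

\subsection{An abstract decay estimate}

Fix a positive definite matrix $M$ and put $\|\nabla g\|_M=\|M^{1/2}\nabla g\|$. Let $m_M$ and $\rho_M$ be the best constants in \eqref{eq:PI} with $\|\nabla g\|_M$ in place of $\|\nabla g\|$, and suppose $m_M>0$. Let $\Delta_M=\nabla^\star M\nabla$ be the self-adjoint operator of this form. For $h\in\rL_0^2(\pi)$ define
\[
u_h=(m_M+\Delta_M)^{-1}h,\qquad\xi_h=M\nabla u_h .
\]
Shifting the resolvent on the scale of the gap is an idea of Fan, Li and Lu \cite{FLL}. Since $\nabla^\star\xi_h=\Delta_Mu_h$, the spectral theorem gives
\begin{equation}\label{eq:spec}
\|\nabla u_h\|_M^2\le\frac{\|h\|^2}{4m_M},\qquad\|\nabla^\star\xi_h\|\le\|h\|,\qquad\ip h{\nabla^\star\xi_h}\ge\frac{\|h\|^2}2 .
\end{equation}
Fix also a centred map $a\in\rL^2(\nu)^d$ with $\int aa^\top\dd\nu\preceq\sigma^2\mathrm I_d$. Except in Section~\ref{sec:gauss} we take $a(v)=v$ and $\sigma=1$. Put $j_f=\Pi_v(vf)$ and $j_f^a=\Pi_v(af)$. Then
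\begin{equation}\label{eq:j}
\|j_f\|\le\|f-\Pi_vf\|,\qquad\|j^a_f\|\le\sigma\|f-\Pi_vf\| .
\end{equation}
By A\ref{A1}(b) and density,
\begin{equation}\label{eq:cont}
\ip{\cL f}g=-\ip{j_f}{\nabla g}\qquad\text{for }f\in\D(\cL),\ g\in\rH^1(\pi).
\end{equation}

\begin{proposition}\label{prop:abs}
Assume A\ref{A1}. Let $\eta\ge0$, and let $\tau>0$ satisfy $\sigma^2|M|_{\rm op}\le m_M\tau^2$. Suppose that for all centred $f\in\D(\cL)$, with $h=\Pi_vf$,
\begin{gather}
\|f-h\|^2\le\tau\cE(f),\qquad\|M^{1/2}j_f^a\|\,\|M^{-1/2}j_f\|\le\tau\cE(f),\label{eq:micro}\\
\big|\ip{\cL f}{a\cdot\xi_h}-\ip h{\nabla^\star\xi_h}\big|^2\le\tau(\|h\|^2+\eta^2)\,\cE(f).\label{eq:cross}
\end{gather}
Then for all $f\in\rL_0^2(\mu)$ and $t\ge0$,
\begin{equation}\label{eq:abs}
\|P_tf\|^2\le\tfrac97\big(e^{-t/(9\tau)}\|f\|^2+\eta^2\big).
\end{equation}
If \eqref{eq:cross} is assumed only for $|f|\le1$, then \eqref{eq:abs} holds for $|f|\le1$.
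\end{proposition}

\begin{proof}
Let $\cH(f)=\frac12\|f\|^2-\frac1{4\tau}\ip f{a\cdot\xi_h}$. By \eqref{eq:spec} and \eqref{eq:j},
\[
|\ip f{a\cdot\xi_h}|\le\frac{\sigma|M|_{\rm op}^{1/2}}{2\sqrt{m_M}}\|f-h\|\,\|h\|\le\frac\tau4\|f\|^2 .
\]
Therefore $\frac7{16}\|f\|^2\le\cH(f)\le\frac9{16}\|f\|^2$.

Let $f\in\D(\cL)$ be centred and put $\dot u=u_{\Pi_v\cL f}$. By \eqref{eq:cont},
\[
\|\nabla\dot u\|_M^2\le\ip{\cL f}{\dot u}\le\|M^{-1/2}j_f\|\,\|\nabla\dot u\|_M .
\]
With \eqref{eq:micro} this gives $|\ip f{a\cdot M\nabla\dot u}|\le\tau\cE(f)$. By \eqref{eq:spec}, \eqref{eq:cross} and Young's inequality,
\[
\ip{\cL f}{a\cdot\xi_h}\ge\tfrac14\|h\|^2-\tfrac14\eta^2-\tau\cE(f).
\]
The derivative of $\cH(P_tf)$ at $t=0$ is thus at most
\[
-\frac{\cE(f)}2-\frac{\|h\|^2-\eta^2}{16\tau}\le-\frac{\|f\|^2-\eta^2}{16\tau}\le-\frac{\cH(f)}{9\tau}+\frac{\eta^2}{16\tau}.
\]
We apply this at $P_tf$ for each $t$, and Gr\"onwall's lemma gives \eqref{eq:abs}. A general $f$ is the limit of $s^{-1}\int_0^sP_rf\dd r\in\D(\cL)$ as $s\to0$. Both this approximation and $P_t$ preserve the bound $|f|\le1$.
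\end{proof}

\subsection{Application to PDMPs}

We call a quadratic form $\cQ$ a \emph{resistance} if
\begin{equation}\label{eq:res}
\big|\ip{\cL f}{a\cdot\xi}-\ip f{\nabla^\star\xi}\big|^2\le\cQ(\xi)\,\cE(f)
\end{equation}
for all $f\in\D(\cL)$ and $\xi\in\Cc(\R^d,\R^d)$. For each resistance used below, Lemma~\ref{lem:ell}(b) extends \eqref{eq:res} to $\xi=\xi_h$. Condition \eqref{eq:cross} then follows from
\begin{equation}\label{eq:goal}
\cQ(\xi_h)\le\tau(\|h\|^2+\eta^2).
\end{equation}

\begin{lemma}\label{lem:res}
Assume A\ref{A1} and H\ref{H2}--H\ref{H4}, and let $a(v)=v$. Then
\[
\cQ(\xi)=10m_b^2\Big(\gamma^{-1}\|\nabla\xi\|^2+\int w|\xi|^2\dd\pi\Big)
\]
is a resistance.
\end{lemma}

\begin{proof}
Put $S'=\sum_{k\ge1}(F_k\cdot\xi)n_kn_k^\top$ and $S=\nabla\xi-S'$. We have $(\cB_k-\Id)(v\cdot\xi)=-2(v\cdot n_k)(n_k\cdot\xi)$ and $\nabla^\star\xi=F_0\cdot\xi-\operatorname{Tr}S$. Hence \eqref{eq:adj} gives
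\begin{equation}\label{eq:Ldag}
\nabla^\star\xi-\cL^\dagger(v\cdot\xi)=(v\cdot Sv-\operatorname{Tr}S)+\lref\,v\cdot\xi+\sum_{k\ge1}\lambda_k^{\rm e}(v\cdot n_k)(n_k\cdot\xi).
\end{equation}
For any matrix $A$, the Cauchy--Schwarz inequality gives
\[
|\operatorname{Tr}(AS')|^2\le\sum_k|F_k|(n_k\cdot\xi)^2\;\sum_k|F_k|\,|An_k|^2\le\Gamma^2|\xi|^2|A|^2 .
\]
Thus $|S|\le|\nabla\xi|+\Gamma|\xi|$. The first two terms on the right of \eqref{eq:Ldag} have zero $\nu$-mean. The inner product of their sum with $f$ is therefore bounded in absolute value by
\[
\big(m_b\gamma^{-1/2}\|\nabla\xi\|+(m_b+1)\|\sqrt w\,\xi\|\big)\,\cE(f)^{1/2}.
\]
For functions $\psi_k$ with $\cB_k\psi_k=-\psi_k$ we have $\ip f{\lambda_k^{\rm e}\psi_k}=\frac12\ip{f-\cB_kf}{\lambda_k^{\rm e}\psi_k}$, and so
\begin{equation}\label{eq:odd}
\Big|\sum_k\ip f{\lambda_k^{\rm e}\psi_k}\Big|^2\le\cE(f)\sum_k\int\lambda_k^{\rm e}\psi_k^2\dd\mu .
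\end{equation}
Take $\psi_k=(v\cdot n_k)(n_k\cdot\xi)$. Since $\int|v\cdot n_k|^3\dd\nu\le(1+m_b^2)^{1/2}\le2m_b$ and $2\Gamma\le w$, the last sum is at most $m_b\|\sqrt w\,\xi\|^2$. Altogether, the left side of \eqref{eq:res} is at most
\[
m_b^2\big(\gamma^{-1/2}\|\nabla\xi\|+3\|\sqrt w\,\xi\|\big)^2\cE(f)\le\cQ(\xi)\cE(f).\qedhere
\]
\end{proof}

\subsection{The trace inequality}

When $\pi$ approaches the uniform law on a convex body, $|\nabla U|\pi$ approaches a multiple of the surface measure. This is why we call the following bounds trace inequalities.

\begin{theorem}\label{thm:trace}
Assume H\ref{H1} and let $N$ be a seminorm.
\begin{enumerate}
\item If $\rho>0$, then $\Lambda_N<\infty$, and for all $g\in\rH^1(\pi)$,
\[
\int N(\nabla U)g^2\dd\pi\le30\,\kappa\Lambda_N\big(\|g\|^2+\rho^{-1}\|\nabla g\|^2\big).
\]
\item If $c_1=0$, then for all nonzero $g\in\rH^1(\pi)$ with $|g|\le A$,
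\[
\int N(\nabla U)g^2\dd\pi\le5\Lambda_N\Big(\|g\|^2+\frac{10}{\sqrt m}\|\nabla g\|\,\|g\|\log\frac{eA}{\|g\|}\Big).
\]
\end{enumerate}
\end{theorem}

Let $B$ be the compact symmetric convex set such that $N(y)=\max_{\beta\in B}\beta\cdot y$. For a function $V$ and $s>0$ put
\[
V^s(z)=\max_{\beta\in B}V(z+s\beta)\ge V(z).
\]
We shall transport $g^2\pi$ to a multiple of $e^{-U^s}$. The first step is to show that this density has enough mass.

\begin{lemma}\label{lem:erosion}
Under H\ref{H1}, $\int e^{-U^s}\dd x\ge1-2s\Lambda_N$.
\end{lemma}

\begin{proof}
For a convex body $D$ with outer normal $n$, let $D_s=\{z:z+sB\subset D\}$. We recall the classical bound
\begin{equation}\label{eq:body}
\vol(D)-\vol(D_s)\le s\int_{\partial D}N(n).
\end{equation}
To prove it, suppose first that $D$ is a polytope with facets $G_i$ and normals $n_i$. Choose $\beta_i\in B$ with $\beta_i\cdot n_i=N(n_i)$. For $z\in D\setminus D_s$, let $r<s$ be maximal such that $z+rB\subset D$. Then $z+r\beta_i\in G_i$ for some $i$. So $D\setminus D_s$ is covered by the prisms $G_i-[0,s]\beta_i$, whose volumes add up to the right side of \eqref{eq:body}. The general case follows by approximating $D$ from inside by polytopes, since surface area measures are weakly continuous.

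Next let $e^{-V}$ be a probability density with $V$ convex and $\rC^1$. Apply \eqref{eq:body} to $D=\{V\le t\}$, for which $D_s=\{V^s\le t\}$. Integration against $e^{-t}\dd t$ and the coarea formula give
\begin{equation}\label{eq:convex}
\int\big(1-e^{-(V^s-V)}\big)e^{-V}\dd x\le s\int N(\nabla V)e^{-V}\dd x .
\end{equation}
This proves the lemma when $c_1=0$.

If $c_1>0$, take $X\sim\pi$ independent of $Z$ and set $Y=X+c_1^{-1/2}Z$. Given $Y=y$, the law of $X$ has the convex potential $V_y(x)=U(x)+c_1|x-y|^2/2+\text{const}$. Moreover
\[
\nabla V_Y(X)=\nabla U(X)-\sqrt{c_1}Z,\qquad(U^s-U)(X)\le(V_Y^s-V_Y)(X)+s\sqrt{c_1}N(Z).
\]
We use \eqref{eq:convex} conditionally on $Y$, together with $1-e^{-t-t'}\le1-e^{-t}+t'$ for $t,t'\ge0$. This gives $\E[1-e^{-(U^s-U)(X)}]\le2s\Lambda_N$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
We may assume $\Lambda_N>0$. Let $s>0$ be any number such that
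\begin{equation}\label{eq:s}
\int e^{-U^s}\dd x\ge\frac35,\qquad c_1s^2\max_{\beta\in B}|\beta|^2\le\frac1{10}.
\end{equation}
All small $s$ qualify, by monotone convergence. If $\Lambda_N<\infty$, then $s=1/(5\Lambda_N)$ qualifies, by Lemma~\ref{lem:erosion} and because $\frac34|\beta|\le\E|\beta\cdot Z|\le\E N(Z)$.

Choose a ball on which $e^{-U^s}$ has mass $z_s\ge1/2$. Let $q$ equal $e^{-U^s}/z_s$ on this ball and $0$ outside, so that $q\le2\pi$. Take $g\in\Cc$ with $\|g\|=1$ and put $p=g^2\pi$. Let $T=\nabla\Phi$ be the Brenier map from $p$ to $q$, and let $W=W_2(p,q)$.

The equation $p=q(T)\det\nabla^2\Phi$ holds $p$-almost everywhere, with the Alexandrov Hessian \cite{McC}. We have $\log\det\nabla^2\Phi\le\operatorname{Tr}\nabla^2\Phi-d$, and this trace is at most the distributional Laplacian of $\Phi$. Since $p$ is $\rC^1$ with compact support, we obtain the standard inequality \cite{CGH}
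\[
\int q\log q\dd x-\int p\log p\dd x\ge\int\nabla p\cdot(T-x)\dd x .
\]
Into it we substitute
\begin{gather*}
\int q\log q\dd x=-\log z_s-\int U^s(T)\,p\dd x,\qquad\int p\log p\dd x\ge-\int U\,p\dd x,\\
\nabla p=2g\nabla g\,\pi-p\,\nabla U .
\end{gather*}
After the Cauchy--Schwarz inequality this gives
\begin{equation}\label{eq:breg}
\int\big[U^s(T)-U-\nabla U\cdot(T-x)\big]\,p\dd x\le\log2+2\|\nabla g\|\,W .
\end{equation}
At a point $x$, choose $\beta\in B$ with $\beta\cdot\nabla U(x)=N(\nabla U(x))$. We have $U^s(T(x))\ge U(T(x)+s\beta)$. By the lower bound on the Hessian, the bracket in \eqref{eq:breg} is therefore at least
\[
sN(\nabla U(x))-c_1|T(x)-x|^2-c_1s^2|\beta|^2 .
\]
With \eqref{eq:s} we conclude that
\begin{equation}\label{eq:key}
s\int N(\nabla U)g^2\dd\pi\le1+2\|\nabla g\|\,W+c_1W^2 .
\end{equation}

(a) By the Otto--Villani theorem \cite{OV}, $\rho W_2^2(p',\pi)\le2\operatorname{Ent}_\pi(p'/\pi)$ for every probability density $p'$. Hence $W_2(p,\pi)\le2\|\nabla g\|/\rho$ and $W_2^2(q,\pi)\le2\log2/\rho$. It follows that
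\[
\rho W^2\le6\big(1+\|\nabla g\|^2/\rho\big).
\]
The right side of \eqref{eq:key} is then at most $6\kappa(1+\|\nabla g\|^2/\rho)$. By homogeneity, density and Fatou's lemma,
\[
s\int N(\nabla U)g^2\dd\pi\le6\kappa\big(\|g\|^2+\|\nabla g\|^2/\rho\big)\qquad\text{for all }g\in\rH^1(\pi).
\]
Taking $g=1$ and $s$ small shows that $\Lambda_N<\infty$. We may then take $s=1/(5\Lambda_N)$.

(b) Here $\Lambda_N$ is finite, because $\Lambda_k=2\int\max_{x_k}\pi\,\prod_{i\ne k}\mathrm dx_i$ and $\pi$ decays exponentially. We claim that every probability density $p'\le b\pi$ satisfies
\begin{equation}\label{eq:W}
W_2(p',\pi)\le(2+\log b)/\sqrt m .
\end{equation}
Run the Fokker--Planck flow from $p'$, and let $H(t)$ and $I(t)$ be its relative entropy and Fisher information. Then $H'=-I$ and $W_2(p',\pi)\le\int_0^\infty\sqrt{I(t)}\dd t$ \cite{OV}. We have $H(0)\le\log b$. Since the entropy is at most the $\chi^2$ divergence, we also have $H(t)\le be^{-2mt}$. Put $t_i=(\log b+2i)/(2m)$. By the Cauchy--Schwarz inequality,
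\[
\int_0^{t_0}\sqrt I\dd t\le\frac{\log b}{\sqrt{2m}},\qquad\int_{t_i}^{t_{i+1}}\sqrt I\dd t\le\frac{e^{-i}}{\sqrt m},
\]
and summation gives \eqref{eq:W}.

Applied to $p\le A^2\pi$ and $q\le2\pi$, \eqref{eq:W} gives $W\le5m^{-1/2}\log(eA)$. Insert this in \eqref{eq:key} with $s=1/(5\Lambda_N)$. This proves (b) for $g\in\Cc$. The general case follows by cutoff and mollification, which preserve the bound $|g|\le A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We apply Proposition~\ref{prop:abs} with $M=\mathrm I_d$, $a(v)=v$ and $\eta=0$. It gives \eqref{eq:decay} with $\alpha=1/(18\tau)$. By \eqref{eq:E} and \eqref{eq:j}, condition \eqref{eq:micro} holds if $\tau\ge1/\gamma$. It remains to check \eqref{eq:goal} for the resistance of Lemma~\ref{lem:res}, and that $m\tau^2\ge1$. By \eqref{eq:spec} and Lemma~\ref{lem:ell}(a),
\begin{equation}\label{eq:uh}
\|\nabla u_h\|^2\le\|h\|^2/(4m),\qquad\|\nabla^2u_h\|^2\le(1+c_1/m)\|h\|^2 .
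\end{equation}

(a) Apply Theorem~\ref{thm:trace}(a) to each $\partial_iu_h$ and sum over $i$. As $\rho\le m$, this gives
\[
\int w|\nabla u_h|^2\dd\pi\le\frac{w_0+38\kappa^2\Lambda_N}\rho\|h\|^2 .
\]
So \eqref{eq:goal} holds with $\tau=10m_b^2\big(\kappa/\gamma+(w_0+38\kappa^2\Lambda_N)/\rho\big)$. Finally $\gamma\le\int w\dd\pi\le w_0+\Lambda_N$, whence $\tau\ge1/\gamma+\gamma/m\ge2/\sqrt m$.

(b) For $g\in\Cc$, integration by parts and Young's inequality give, as in \cite[Lemma 6]{DMS},
\[
\|g\nabla U\|^2=\int g^2\Delta U\dd\pi+2\ip{g\nabla U}{\nabla g}\le c_2\|g\|^2+\tfrac34\|g\nabla U\|^2+4\|\nabla g\|^2 .
\]
Hence
\[
\int wg^2\dd\pi\le(w_0+4c_2w_2)\|g\|^2+16w_2\|\nabla g\|^2\qquad\text{for all }g\in\rH^1(\pi).
\]
With \eqref{eq:uh}, this gives \eqref{eq:goal} for a $\tau$ of the stated form. The choice $g=1$ shows that $\gamma\le w_0+4c_2w_2$, and $m\tau^2\ge1$ follows as before. \qed

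\section{The Zig-Zag sampler}\label{sec:ZZ}

In this section $\cB_k$ always reverses $v_k$. In every case considered the $\Lambda_k$ are finite, by Theorem~\ref{thm:trace} and its proof. So A\ref{A1} holds by Lemma~\ref{lem:A1}.

\subsection{Rademacher velocities}

Let $\nu$ be uniform on $\{-1,1\}^d$. We prove a more precise result, in which each coordinate has its own scale. We allow the rates $\lambda_k=(v_k\partial_kU)_++\gamma_k$ and the refreshment $\gamma(\Pi_v-\Id)$, with constants $\gamma,\gamma_k\ge0$. Put $r_k=\gamma+2\gamma_k$. In terms of the Walsh expansion $f=\sum_Sf_S(x)\prod_{k\in S}v_k$, formula \eqref{eq:E} reads
\begin{equation}\label{eq:walsh}
\cE(f)=\sum_{S\ne\emptyset}\int\Big(\gamma+\sum_{k\in S}(|\partial_kU|+2\gamma_k)\Big)f_S^2\dd\pi .
\end{equation}

\begin{theorem}\label{thm:weighted}
Assume H\ref{H1} and $r_k>0$ for all $k$. Choose finite $\omega_k\ge\Lambda_k+r_k$, and put
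\[
M=\operatorname{diag}(1/\omega_k),\qquad\omega_*=\min_k\omega_k,\qquad\delta=\min_kr_k/\omega_k .
\]
\begin{enumerate}
\item If $\rho_M>0$ and $M^{1/2}\nabla^2UM^{1/2}\succeq-c\,\mathrm I_d$ with $0\le c\le\omega_*$, then \eqref{eq:decay} holds with
\[
\frac1\alpha=C\Big(1+\frac c{\rho_M}\Big)^2\Big(\frac1{\rho_M}+\frac1{\delta\omega_*}\Big).
\]
\item If $U$ is convex and $0<\eta<1$, then \eqref{eq:abs} holds for all centred $f$ with $|f|\le1$, with
\[
\tau=C\Big(\frac{\log(2d/\eta)}{m_M}+\frac1{\delta\omega_*}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:abs} with $a(v)=v$ and $\tau\ge1/m_M+1/(\delta\omega_*)$. Then $|M|_{\rm op}=1/\omega_*\le m_M\tau^2$. The components of $j_f$ are the $f_{\{k\}}$, so \eqref{eq:walsh} gives
\[
\|f-\Pi_vf\|^2\le\frac{\cE(f)}{\delta\omega_*},\qquad
\|M^{1/2}j_f\|\,\|M^{-1/2}j_f\|\le\frac1{\omega_*}\sum_k\omega_k\|f_{\{k\}}\|^2\le\frac{\cE(f)}{\delta\omega_*}.
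\]
This is \eqref{eq:micro}. Because $v_k^2=1$,
\[
\nabla^\star\xi-\cL^\dagger(v\cdot\xi)=\sum_k(|\partial_kU|+r_k)v_k\xi_k+\sum_{i<k}v_iv_k(\partial_i\xi_k+\partial_k\xi_i).
\]
The coefficient of $f_{\{i,k\}}^2$ in \eqref{eq:walsh} is at least $\max(r_i,r_k)$. By the Cauchy--Schwarz inequality,
\[
\cQ(\xi)=\sum_k\int(|\partial_kU|+r_k)\xi_k^2\dd\pi+2\sum_{i\ne k}r_i^{-1}\|\partial_i\xi_k\|^2
\]
is a resistance. Put $g_k=\omega_k^{-1/2}\partial_ku_h$, so that $(\xi_h)_k=\omega_k^{-1/2}g_k$. Then
\begin{equation}\label{eq:QZZ}
\cQ(\xi_h)\le\sum_k\Big(\|g_k\|^2+\frac2{\delta\omega_*}\|\nabla g_k\|_M^2+\frac1{\omega_k}\int|\partial_kU|g_k^2\dd\pi\Big).
\end{equation}
By \eqref{eq:spec} and Lemma~\ref{lem:ell}(a), with $c=0$ in case (b),
\begin{equation}\label{eq:gk}
\sum_k\|g_k\|^2\le\frac{\|h\|^2}{4m_M},\qquad\sum_k\|\nabla g_k\|_M^2\le\Big(1+\frac c{m_M}\Big)\|h\|^2 .
\end{equation}
To bound the last term of \eqref{eq:QZZ}, we apply Theorem~\ref{thm:trace} in the coordinates $M^{-1/2}x$, with the seminorm $N(y)=\sqrt{\omega_k}\,|y_k|$. In these coordinates $m,\rho,c_1$ become $m_M,\rho_M,c$. The weight in the trace inequality is $|\partial_kU|$, and $\Lambda_N\le\Lambda_k+\sqrt{c\,\omega_k}\le2\omega_k$.

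(a) Theorem~\ref{thm:trace}(a) gives
\[
\frac1{\omega_k}\int|\partial_kU|g_k^2\dd\pi\le60\Big(1+\frac c{\rho_M}\Big)\big(\|g_k\|^2+\rho_M^{-1}\|\nabla g_k\|_M^2\big).
\]
Together with \eqref{eq:QZZ} and \eqref{eq:gk}, this is \eqref{eq:goal} with $\eta=0$ and $\tau$ of the required order.

(b) Now $|h|\le1$. For convex $U$ one has $|M^{1/2}\nabla e^{-t\Delta_M}h|\le(2t)^{-1/2}$; see \cite[Theorem 4.7.2]{BGL}, and \cite{AGS} for potentials that are not smooth. Integrating against $e^{-m_Mt}\dd t$ gives $|g_k|\le A:=2/\sqrt{m_M}$.

Put $t_0=\eta/\sqrt{d\,m_M}$ and $\ell=\log(eA/t_0)=\log(2e\sqrt d/\eta)$. The function $t\mapsto t\log(eA/t)$ increases on $(0,A]$, so
\[
\|g_k\|\log(eA/\|g_k\|)\le\ell\max(\|g_k\|,t_0).
\]
By \eqref{eq:gk}, $\sum_k\max(\|g_k\|,t_0)^2\le(\|h\|^2+\eta^2)/m_M$. Theorem~\ref{thm:trace}(b) and the Cauchy--Schwarz inequality now give
\[
\sum_k\frac1{\omega_k}\int|\partial_kU|g_k^2\dd\pi\le\frac{C\ell}{m_M}(\|h\|^2+\eta^2).
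\]
Hence \eqref{eq:goal} holds with the stated $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ZZ}(a)]
Take $\gamma_k=0$ and $\omega_k=\omega:=\Lambda+\gamma+\sqrt{c_1}$ in Theorem~\ref{thm:weighted}(a). Then $c=c_1/\omega\le\omega$, $\rho_M=\rho/\omega$ and $\delta\omega_*=\gamma$.
\end{proof}

\subsection{Gaussian velocities}\label{sec:gauss}

With Gaussian velocities, \eqref{eq:Ldag} contains the terms $(v_k^2-1)\partial_kU\,\xi_k$. They are even under $\cB_k$, so \eqref{eq:odd} does not apply to them. We remove them by using $1/v_k$ in place of $v_k$ in the test function.

\begin{proof}[Proof of Theorem~\ref{thm:ZZ}(b)]
The set $G=\{v:\min_k|v_k|\ge1/(2d)\}$ has $\nu(G)\ge1/2$. Put $\chi=\mathbf 1_G/\nu(G)$ and $a_k(v)=\chi(v)/v_k$. The $a_k$ are bounded, centred and mutually orthogonal. Moreover $\operatorname{Var}_\nu\chi\le1$, and for $i\ne k$,
\[
\int a_k^2\dd\nu\le Cd,\qquad\int v_i^2a_k^2\dd\nu\le Cd,\qquad\int|v_k|a_k^2\dd\nu\le C\log(2d).
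\]
By Lemma~\ref{lem:A1}, A\ref{A1}(b) holds for $\psi=a\cdot\xi$. Since $v_ka_k=\chi$, formula \eqref{eq:adj} gives
\[
\nabla^\star\xi-\cL^\dagger(a\cdot\xi)=(1-\chi)\nabla^\star\xi+\sum_{i\ne k}v_ia_k\partial_i\xi_k+\gamma\,a\cdot\xi+\sum_k|v_k\partial_kU|\,a_k\xi_k .
\]
The first three terms have zero $\nu$-mean, and we pair them with $f-\Pi_vf$. In the second term, summands belonging to different pairs $\{i,k\}$ are orthogonal. To the last term we apply \eqref{eq:odd}. This yields the resistance
\[
\cQ(\xi)=C\Big(\frac{\|\nabla^\star\xi\|^2+d\|\nabla\xi\|^2}\gamma+d\gamma\|\xi\|^2+\log(2d)\sum_k\int|\partial_kU|\xi_k^2\dd\pi\Big).
\]
Take $M=\mathrm I_d$. Then \eqref{eq:spec}, \eqref{eq:uh} and Theorem~\ref{thm:trace}(a) with $N(y)=|y_k|$ give \eqref{eq:goal}, with $\eta=0$ and $\tau$ of the stated order. We have $\sigma^2\le Cd$, and $\tau$ is at least a large multiple of $d(\gamma/\rho+1/\gamma)$. The other hypotheses of Proposition~\ref{prop:abs} follow from this and \eqref{eq:j}.
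\end{proof}

\subsection{Lower bounds}

We return to Rademacher velocities, and now allow $r_k=0$.

\begin{lemma}\label{lem:lower}
Let $g\in\rH^1(\pi)$ with $\|g\|=1$, and let $O\subset\R^d$ be a Borel set. Put
\[
D_0=\sum_k\int_{O^c}\frac{(\partial_kg)^2}{|\partial_kU|+r_k}\dd\pi,\qquad D_1=\int_O|\nabla g|^2\dd\pi,
\]
with $0/0=0$. Then $\ip{P_tg}g\ge1-\sqrt{tD_0/2}-t\sqrt{D_1}$.
\end{lemma}

\begin{proof}
For $f\in\D(\cL)$, \eqref{eq:cont} and \eqref{eq:walsh} give $|\ip{\cL f}g|\le\sqrt{D_0\cE(f)}+\sqrt{D_1}\|f\|$. By A\ref{A1}(a), $\int_0^t\cE(P_sf)\dd s\le\|f\|^2/2$. Hence
\[
|\ip{P_tf-f}g|\le\big(\sqrt{tD_0/2}+t\sqrt{D_1}\big)\|f\| .
\]
This extends by density to $f=g$.
\end{proof}

The density of $x_k$ under $\pi$ has total variation at most $\Lambda_k$, so it is bounded by $\Lambda_k/2$. Therefore $\operatorname{Var}_\pi(x_k)\ge1/(3\Lambda_k^2)$. Testing the Poincar\'e inequalities on $x_k$ gives
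\begin{equation}\label{eq:mL}
m\le3\Lambda^2,\qquad m_M\le3\omega_* .
\end{equation}
For convex $U$ with $\rho_M>0$, Theorem~\ref{thm:weighted}(a), \eqref{eq:mL} and Lemma~\ref{lem:lower} with $O=\emptyset$ now yield
\begin{equation}\label{eq:sandwich}
\frac{\delta}{2m_M}\le\trel\le\frac C{\delta\rho_M}.
\end{equation}
The choice $r_k=\Lambda_k$, $\omega_k=2\Lambda_k$ has $\delta=1/2$. For a Gaussian target $m_M=\rho_M$, so with this choice \eqref{eq:sandwich} determines $\trel$ up to a universal factor, whatever the covariance.

\subsection{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
For the upper bound, apply Theorem~\ref{thm:weighted}(b) with $\gamma_k=0$, $\omega_k=2\Lambda$ and $\eta=\varepsilon/2$. Then $m_M=m/(2\Lambda)$, and $1/(\delta\omega_*)=1/\Lambda\le3\Lambda/m$ by \eqref{eq:mL}.

For the lower bound we use a theorem of E.~Milman \cite{Mil}: for a log-concave law there is a centred $1$-Lipschitz function $g_0$ with $\int|g_0|\dd\pi\ge c_0/\sqrt m$, where $c_0>0$ is universal. Since $\|g_0\|^2\le1/m$, truncating $g_0$ at $\pm4/(c_0\sqrt m)$ and recentring changes it by at most $c_0/(2\sqrt m)$ in $\rL^1(\pi)$. After normalization we obtain a centred $g$ with $\|g\|=1$, $|g|\le C$ and $\|\nabla g\|^2\le Cm$. Lemma~\ref{lem:lower} with $O=\emptyset$ has $D_0\le Cm/\Lambda$. So $\|P_tg\|\ge1/2$ for $t\le\Lambda/(Cm)$, which is the claim for $\varepsilon_0$ small enough.
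\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Put $y=x_1+x_2$ and $z=x_1-x_2$, and consider the convex function
\[
V=|y|+(R|z|+y-R)_+ .
\]
Let $\widetilde V$ be its convolution, in each of $y$ and $z$, with a smooth even probability density supported in $[-R^{-3},R^{-3}]$. Then $V\le\widetilde V\le V+1$. We take $U=\widetilde V+|x|^2/(2R)+\text{const}$, so that $\nabla^2U\succeq R^{-1}\mathrm I_2$.

We have $V\le1/2$ for $|y|,|z|\le1/2$. We also have
\[
V\ge|y|+\tfrac12\big(R(|z|-1)_+-|y|\big)\ge\max(|x_1|,|x_2|)-\tfrac12 .
\]
Hence $\pi\le Ce^{-\max(|x_1|,|x_2|)}$. Since $\Lambda_1=2\int\max_{x_1}\pi\dd x_2$, and similarly for $\Lambda_2$, it follows that $\Lambda\le C$. A log-concave law satisfies $1/m\le C\int|x|^2\dd\pi$ \cite{Bob}, so $m\ge1/C$. Then $\Lambda\ge1/C$ by \eqref{eq:mL}.

On the strip $R+1\le y\le R+2$,
\[
U=2y+R\,\zeta(z)+\frac{y^2+z^2}{4R}+\text{const},
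\]
where $\zeta(z)=|z|$ outside $O=\{|z|<R^{-3}\}$. Conditionally on the strip, $y$ and $z$ are independent, and $O$ has probability at most $C/R^2$. On the strip $2\le\partial_yU\le3$. On its part outside $O$, both $|\partial_1U|$ and $|\partial_2U|$ are at least $R-3\ge R/2$.

The density of $y$ varies by a factor at most $e^3$ across the strip. So there is a centred Lipschitz function $g(y)$ supported in the strip with $\|g\|=1$ and $\|\nabla g\|\le C$. In Lemma~\ref{lem:lower} we then have $D_0\le C/R$ and $D_1\le C/R^2$, for every $\gamma\ge0$. Hence $\trel\ge R/C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
We first show that $\int|\nabla U|\dd\pi\le50d$. A bound of this order is known \cite{EGT}, and the proof is short. For every $x_0$, integration by parts gives $\int\nabla U\cdot(x-x_0)\dd\pi=d$. By convexity, $\int(U-\min U)\dd\pi\le d$. So the convex set $D=\{U\le\min U+4d\}$ has measure at least $3/4$.

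For each unit vector $\theta$, the variable $\theta\cdot x$ has density at most $1$ and is nonnegative with probability at least $1/e$ \cite{LV}. Thus $\pi(\theta\cdot x\ge1/10)>1/4$. By separation, $D$ contains the ball of radius $1/10$ about the origin. Convexity then gives $|\nabla U(x)|/10\le4d+x\cdot\nabla U(x)$, and we integrate.

It follows that $\Lambda\le50d$, and that the event rate $\gamma+\frac12\sum_k\Lambda_k$ is at most $Cd^{3/2}$. The function $\theta\mapsto\int|\theta\cdot\nabla U|\dd\pi$ is $50d$-Lipschitz and has mean at most $50\sqrt d$ on the unit sphere. Concentration on the sphere and a union bound give $\Lambda\le C\sqrt{d\log d}$ for random axes, with probability at least $1-1/d$. We conclude by Theorem~\ref{thm:warm} and Klartag's bound $1/m\le C\log d$ for isotropic log-concave laws \cite{Kla}.
\end{proof}

\section{Discussion and relation to earlier work}\label{sec:disc}

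The closest results are those of \cite{ADNR,LW,EGHLM,LL}. For the Zig-Zag process, each of them estimates $\sum_k\|\partial_kU\,\xi_k\|^2$, and this is where upper bounds on second derivatives enter. The dissipation due to the flips was already used in \cite[Section 5.2]{ADNR}, in order to weaken the lower bound on the refreshment rate. Here it serves to lower the power of $\partial_kU$. Proposition~\ref{prop:abs} is a variant of the arguments of \cite{DMS,FLL}.

That narrow oblique valleys slow down the Zig-Zag process is known from the Gaussian examples of \cite{BKR,LL}. Proposition~\ref{prop:example} places such a valley in the tail, where it affects neither $m$ nor $\Lambda$. Lemma~\ref{lem:lower} is a standard $\rH^{-1}$ estimate.

The proof of Theorem~\ref{thm:trace} starts like the transport proof of the HWI inequality \cite{OV,CGH}. The idea of keeping the Bregman divergence of $U$ as a transport cost appears in \cite{CE}. Trace inequalities were proved by transport in \cite{MV}, and bounds similar to \eqref{eq:W} are in \cite{Liu}. The Gaussian conditioning in Lemma~\ref{lem:erosion} is the one familiar from stochastic localization. We have not found the choice of target $e^{-U^s}$, or the resulting inequality, in the literature. For another algorithm, coordinate hit-and-run on a convex body, Kook and Vempala \cite{KV} obtain a spectral gap in terms of the inradius and the Poincar\'e constant.

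Our results have several limits. They do not improve the rates of \cite{LW} for RHMC and BPS. For smooth nonconvex potentials, the factor $\kappa^2$ and the use of $\rho$ can make Theorem~\ref{thm:ZZ} weaker than the bound of \cite{LW}. We do not know whether the dependence on $d$ in Theorem~\ref{thm:ZZ}(b) is necessary. Finally, for a general splitting, Theorem~\ref{thm:main}(a) asks the refreshment rate to grow with $\Gamma$, and we have removed this requirement only for the Zig-Zag process.

\appendix

\section{Elliptic regularity}

\begin{lemma}\label{lem:ell}
Let $U\in\rC^2(\R^d)$ with $m_M>0$ and $M^{1/2}\nabla^2UM^{1/2}\succeq-c\,\mathrm I_d$, where $c\ge0$. Let $h\in\rL_0^2(\pi)$.
\begin{enumerate}
\item We have $\xi_h\in\rH^1(\pi)^d$ and $\|M^{1/2}\nabla^2u_hM^{1/2}\|^2\le(1+c/m_M)\|h\|^2$.
\item Let $\cQ$ be a resistance which is a nonnegative combination of the terms $\|\partial_i\xi_k\|^2$, $\|\nabla^\star\xi\|^2$ and $\int\varpi_k\xi_k^2\dd\pi$, with each $\varpi_k\ge0$ locally bounded. If $\cQ(\xi_h)<\infty$, then \eqref{eq:res} holds for $\xi=\xi_h$.
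\end{enumerate}
\end{lemma}

\begin{proof}
(a) After a linear change of variables we may take $M=\mathrm I_d$. For $u\in\Cc$, Bochner's identity gives
\[
\|\nabla^2u\|^2=\|\nabla^\star\nabla u\|^2-\ip{\nabla u}{\nabla^2U\,\nabla u}\le\|\nabla^\star\nabla u\|^2+c\|\nabla u\|^2 .
\]
The space $\Cc$ is a core for $\nabla^\star\nabla$ \cite{Wie}, so the inequality extends to the whole domain. We conclude by \eqref{eq:spec}.

(b) By mollification, \eqref{eq:res} holds for compactly supported fields in $\rH^1$, since all weights are locally bounded. Apply it to $\chi_n\xi_h$, where $\chi_n=\chi(\cdot/n)$ and $\chi\in\Cc$ takes values in $[0,1]$ and equals $1$ near the origin. These fields converge to $\xi_h$ in $\rH^1(\pi)$. Moreover $\nabla^\star(\chi_n\xi_h)=\chi_n\nabla^\star\xi_h-\nabla\chi_n\cdot\xi_h$ converges to $\nabla^\star\xi_h$ in $\rL^2(\pi)$. The terms containing $\varpi_k$ are not increased by the cutoff.
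\end{proof}

\section{Verification of A\ref{A1}}\label{app:A1}

The time reversal used below is well known; see \cite{AL}. We give a direct argument, which needs neither a core nor a growth condition on $U$.

\begin{lemma}\label{lem:A1}
Assume H\ref{H2} and H\ref{H3}, with $\nu$ symmetric, $\lref\ge0$ locally bounded and $\cR_v=\Pi_v-\Id$. Suppose that $F_0$ is locally Lipschitz, that the flow $\phi_t$ of $(\dot x,\dot v)=(v,-F_0(x))$ is complete, and that $\lambda=\lref+\sum_k\lambda_k$ belongs to $\rL^1(\mu)$. Then the PDMP \eqref{eq:gen} is non-explosive from $\mu$-almost every point and satisfies A\ref{A1}. If $F_0=0$, then A\ref{A1}(b) also holds for $\psi=a(v)\cdot\xi(x)$ with $a$ bounded and measurable. The same conclusions hold for the Zig-Zag process with additional constant flip rates.
\end{lemma}

\begin{proof}
Write $z=(x,v)$ and $\Theta f(x,v)=f(x,-v)$. Define the killed flow and the jump kernel by
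\[
S_tf(z)=e^{-\int_0^t\lambda(\phi_sz)\dd s}f(\phi_tz),\qquad Jf=\sum_k\lambda_k\cB_kf+\lref\Pi_vf .
\]
The flow preserves $\mathrm dx\otimes\nu$ if $F_0=0$, and Lebesgue measure otherwise. Along the flow, minus the logarithm of the density of $\mu$ with respect to this measure has derivative $v\cdot(\nabla U-F_0)=\lambda-\Theta\lambda$. A change of variables therefore gives $\ip g{S_tf}=\ip{\Theta S_t\Theta g}f$ for $f,g\ge0$. The same identity holds for $J$, because $\cB_k\lambda_k=\Theta\lambda_k$. Additional constant flip rates do not affect either identity.

The semigroup of the process killed at explosion is the sum, over the number of events, of the time integrals of the products $S_{t_0}JS_{t_1}\cdots JS_{t_n}$. Hence
\begin{equation}\label{eq:rev}
\ip g{P_tf}=\ip{\Theta P_t\Theta g}f .
\end{equation}
With $g=1$ this gives $\mu P_t\le\mu$. Started from $\mu$, the expected number of events up to time $t$ is then at most $t\int\lambda\dd\mu<\infty$. So there is no explosion, and $\mu P_t=\mu$. Strong continuity follows from the right continuity of the paths and the density of bounded continuous functions.

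Let $\psi$ be a test function as in the statement. It has compact support in $x$, and $\nu$ has four moments. So $\cL\psi\in\rL^2(\mu)$, and the jumps of $\psi$ are integrable against $\mu(\mathrm dz)J(z,\mathrm dz')$. By Dynkin's formula, $\psi$ and $\Theta\psi$ belong to $\D(\cL)$. By \eqref{eq:rev}, the adjoint of $\cL$ is $\Theta\cL\Theta$, which equals $\cL^\dagger$ on $\psi$. This proves A\ref{A1}(b).

Finally let $f\in\D(\cL)$, and let $(Y_t)$ be the stationary process. Then $2\ip{f-P_tf}f=\E(f(Y_t)-f(Y_0))^2$. We keep only the paths with exactly one event, at a time $rt$ with $0<r<1$. This gives
\[
\frac2t\ip{f-P_tf}f\ge\int_0^1\!\!\iint e_{r,t}(z,z')\big(f(\phi_{(1-r)t}z')-f(\phi_{-rt}z)\big)^2J(z,\mathrm dz')\,\mu(\mathrm dz)\dd r,
\]
where the survival factors $e_{r,t}$ tend to $1$ as $t\to0$. The measure $\mu(\mathrm dz)J(z,\mathrm dz')$ is finite, with marginals $\lambda\mu$ and $(\Theta\lambda)\mu$. Also $f\circ\phi_s\to f$ in $\mu$-measure as $s\to0$. The integrand therefore converges in measure, and Fatou's lemma yields
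\[
-2\ip{\cL f}f\ge\iint(f(z')-f(z))^2J(z,\mathrm dz')\,\mu(\mathrm dz)=2\cE(f).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.}, 163, 2014.

\bibitem{ADNR} C.~Andrieu, A.~Durmus, N.~N\"usken and J.~Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.}, 31, 2021. arXiv:1808.08592.

\bibitem{AL} C.~Andrieu and S.~Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.}, 49, 2021.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~O.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 47, 2019.

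\bibitem{BKR} J.~Bierkens, K.~Kamatani and G.~O.~Roberts. Scaling of piecewise deterministic Monte Carlo for anisotropic targets. \emph{Bernoulli}, 31, 2025.

\bibitem{Bob} S.~G.~Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27, 1999.

\bibitem{CE} D.~Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad. J. Math.}, 69, 2017.

\bibitem{CGH} D.~Cordero-Erausquin, W.~Gangbo and C.~Houdr\'e. Inequalities for generalized entropy and optimal transportation. \emph{Contemp. Math.}, 353, 2004.

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem{EGHLM} A.~Eberle, A.~Guillin, L.~Hahn, F.~L\"orler and M.~Michel. Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality. arXiv:2503.04238, 2025.

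\bibitem{EGT} A.~Eskenazis, A.~Giannopoulos and N.~Tziotziou. Functional perimeter and the dimensional Brunn--Minkowski inequality for log-concave measures. arXiv:2605.02747, 2026.

\bibitem{FLL} Z.~Fan, B.~Li and J.~Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068, 2026.

\bibitem{Kla} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem{KV} Y.~Kook and S.~S.~Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

\bibitem{Liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, 25, 2020.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

\bibitem{LL} J.~Lu and Y.~Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921, 2026.

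\bibitem{LW} J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem{MV} F.~Maggi and C.~Villani. Balls have the worst best Sobolev inequalities. \emph{J. Geom. Anal.}, 15, 2005.

\bibitem{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.

\bibitem{Mil} E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.}, 177, 2009.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem{Wie} N.~Wielens. The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.}, 61, 1985.

\end{thebibliography}

\end{document}
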